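# Matrix Sketching Over Sliding Windows with an Optimal Number of Bits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sliding window matrix sketch receives rows in $\mathbb R^d$ and must return a small matrix $B$ with $\|A^TA-B^TB\|\le\varepsilon\|A\|_F^2$, where $A$ consists of the rows of the last $\Delta$ time units. Suppose that a window has at most $N$ rows, with squared norms in $[1,R]$. The LM-FD algorithm of Wei et al. stores $O(\frac d{\varepsilon^2}\log\varepsilon NR)$ real numbers. The best later algorithm, DS-FD, stores $O(\frac d\varepsilon\log\varepsilon NR)$ real numbers and is usually described as optimal. The corresponding lower bound, however, counts bits.

This paper closes the gap. We give a deterministic sketch that stores
$$O\!\left(\tfrac1\varepsilon\,(d+\log\varepsilon\Delta)\,\log\varepsilon NR\right)\ \text{bits}.$$
For $d\ge\log\varepsilon\Delta$ this is $O(d/\varepsilon)$ machine words, which is what Frequent Directions uses when no row ever expires. On time-based windows the bound is optimal up to a constant factor, even among randomized sketches. The main tool is a positional representation of a Frequent Directions sketch in which each time scale owns one digit of $O(d/\varepsilon)$ bits.

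## 1. INTRODUCTION

Frequent Directions (FD) [11] summarizes a stream of rows with covariance error $\varepsilon$ using $O(d/\varepsilon)$ numbers. Wei et al. [14] introduced the sliding window version of the problem. Their main result (Theorem 6.1 and Corollary 6.1 of [14]) is the LM-FD sketch, which keeps $O(\varepsilon^{-2}\log\varepsilon NR)$ rows. Yin et al. [15] reduced this to $O(\varepsilon^{-1}\log\varepsilon NR)$ rows with DS-FD, and proved a space lower bound of $\Omega(\frac d\varepsilon\log\varepsilon NR)$.

**Motivations.** These results suggest that a window costs a logarithmic factor more than an unbounded stream. But the lower bound counts memory states, so it is a bound on bits, whereas each entry of a stored row is a real number. This leaves open whether the logarithmic factor is necessary. We show that it is not: all time scales together fit into the memory of $O(1/\varepsilon)$ rows.

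**Terminologies and notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\preceq$ for the positive semidefinite order. The eigenvalues of a symmetric $d\times d$ matrix are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>d$. Logarithms are binary, and
$$L=\log(2+\varepsilon NR),\qquad \tau=\log(2+\varepsilon\Delta).$$

**Problem definition.** Rows $a\in\mathbb R^{1\times d}$ with $1\le\|a\|^2\le R$ arrive with nondecreasing integer timestamps. Several rows may share a timestamp, and the sketch is told when time advances. A *time-based window* consists of the rows of age less than $\Delta$, and contains at most $N$ rows. A *sequence-based window* is the special case with one row per time unit and $\Delta=N$. Given $\varepsilon\in(0,1)$, $N$, $R$ and $\Delta$, the sketch must return on request a matrix $B$ with
$$\|A^TA-B^TB\|\le\varepsilon\|A\|_F^2,\tag{1}$$
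where $A$ is the matrix of the current window.

The *size* of a sketch is the number of bits it retains between operations. During an operation we allow exact arithmetic, rounding and eigendecompositions, as the analyses of FD-based sketches do. All real registers are erased when the operation ends. Ties are broken by a fixed rule.

**Our contributions.** We present the *digit counter* sketch DC-FD.

**Theorem 1.1** *DC-FD is deterministic, has size $O(\varepsilon^{-1}(d+\tau)L)$ bits, and returns for every window a matrix $B$ with $\lceil2/\varepsilon\rceil$ rows that satisfies (1). An update or query uses $O(d/\varepsilon)$ temporary real registers and $d\cdot\mathrm{poly}(1/\varepsilon,\log 2NR)$ operations.*

If $d\ge\tau$ and a word holds $\Omega(L)$ bits, the whole memory, including the temporary registers, is $O(d/\varepsilon)$ words. Compared with DS-FD, this saves a factor $L$ on time-based windows and a factor $\log 2R$ on sequence-based windows. Theorem 4.1 shows that both terms of the size bound are necessary on time-based windows.

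| sketch | time-based | sequence-based | deterministic |
|---|---|---|---|
| LM-FD [14] | $O(dL/\varepsilon^2)$ reals | $O(dL/\varepsilon^2)$ reals | yes |
| DS-FD [15] | $O(dL/\varepsilon)$ reals | $O(\frac d\varepsilon\log 2R)$ reals | yes |
| AeroSketch [16] | – | $O(\frac d\varepsilon\log 2R)$ reals | no |
| **DC-FD** | $O(dL/\varepsilon)$ **bits** | $O(dL/\varepsilon)$ **bits** | yes |
| lower bound [15] | $\Omega(dL/\varepsilon)$ bits | $\Omega(\frac d\varepsilon\log R)$ bits | |

Table 1: Sketch sizes for $d\ge\tau$.

The improvement concerns space only. Updates are slower than in [15, 16], and the constants are large.

## 2. RELATED WORK

**Streaming matrix sketching.** We use the shrinking step of FD and its trace argument [6, 11]. Cohen-Addad et al. [4] and Wang et al. [13] reduce or remove logarithmic overheads for insertion-only coresets by storing low-precision offsets from a shared reference. Our aim is similar, but here rows expire, and every time scale needs its own reference.

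**Sliding window algorithms.** Datar et al. [5] showed that approximate counting over a window of length $N$ takes $\Theta(\varepsilon^{-1}\log^2\varepsilon N)$ bits. Theorem 1.1 reduces to this bound when $d=R=1$ and $\Delta=N$. Braverman et al. [3] obtain stronger, multiplicative guarantees with a number of rows quadratic in $1/\varepsilon$.

The closest work is DS-FD [15], which runs FD sketches at every scale and saves heavy directions with timestamps. That idea goes back to Lee and Ting [10], and a related threshold rule appears in [7]. AeroSketch [16] accelerates DS-FD in the same space. Our Section 7 also uses timestamped snapshots. The new part is the counter of Section 6, which replaces all the per-scale sketches.

**Other techniques used.** Algorithm 5.1 is a quantized matching pursuit [12], analyzed by the usual squared-distance potential for a moving target [8]. Truncating the rank after each correction comes from singular value projection [9]. Our buffer is the logarithmic method [2] with level-dependent accuracy, as in [1].

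## 3. PRELIMINARIES

Let $k=2^\kappa$ be the least power of two that is at least $5040/\varepsilon$, and put
$$\theta_j=2^j/k.$$

**Frequent Directions.** Let $Y_+$ denote $Y$ with its negative eigenvalues replaced by zero. If $Y\succeq0$ and $0\le\sigma\le\lambda_{k+1}(Y)$, then $Y'=(Y-\sigma I)_+$ satisfies
$$0\preceq Y-Y'\preceq\sigma I,\qquad \operatorname{tr}Y'\le\operatorname{tr}Y-k\sigma.\tag{2}$$
We write $\mathsf{FD}(Y)$ for the result when $\sigma=\lambda_{k+1}(Y)$. It has rank at most $k$.

**Truncation.** For symmetric $Y$, let $T_r(Y)$ be obtained from $Y_+$ by keeping its $r$ largest eigenvalues. Let $H\succeq0$ and $e=\|Y-H\|$. By Weyl's inequalities, the discarded eigenvalues of $Y$ lie in $[-e,\lambda_{r+1}(H)+e]$. Hence
$$\|T_r(Y)-H\|\le2\|Y-H\|+\lambda_{r+1}(H).\tag{3}$$
Weyl's inequalities for singular values also give
$$\|Y\|_*\le\|H\|_*+r\|Y-H\|\qquad\text{if }\operatorname{rank}Y\le r.\tag{4}$$

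**Integer vectors.** A vector $z\in\mathbb Z^d$ with $\|z\|\le\beta\sqrt d$, where $\beta\ge1$, has a prefix-free code of $O(d\log2\beta)$ bits. To see this, code each entry in $O(\log(2+|z_i|))$ bits, and use concavity and $\sum_i|z_i|\le\beta d$.

## 4. LOWER BOUND

The next theorem shows that Theorem 1.1 is tight. For deterministic sketches its first term is due to Yin et al. [15], and its second term corresponds to the counting bound of [5]. Appendix A proves both together for randomized sketches, using the geometrically weighted blocks of those papers.

**Theorem 4.1** *Let $d\ge2$, $\varepsilon\le1/64$ and $1\le\log\varepsilon NR\le\min\{\varepsilon N,\sqrt{\varepsilon\Delta}\}$. A sketch for time-based windows that satisfies (1) with probability at least $9/10$, for each fixed stream and query time, has size $\Omega(\varepsilon^{-1}(d+\tau)L)$ bits.*

## 5. ATOMS AND DIGITS

This section shows how to follow a slowly changing matrix using vectors of $O(d)$ bits.

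### 5.1 Algorithm Description

**Algorithm 5.1** $\mathsf{Chase}(\tilde P,Q,\eta)$

1. **while** $\|\tilde P-Q\|>4\eta$ **do**
2. &emsp;Find a unit eigenvector $v$ of $\tilde P-Q$ whose eigenvalue $\lambda$ has the largest absolute value.
3. &emsp;Round each entry of $\sqrt d\,v$ to the nearest integer, obtaining $z$, and set $q=z/\|z\|$.
4. &emsp;$Q\leftarrow Q+\operatorname{sign}(\lambda)\,\eta\,qq^T$.

We call the matrix added in line 4 an *atom*. Since $\|z-\sqrt d\,v\|\le\sqrt d/2$, the vector $z$ is nonzero and takes $O(d)$ bits. The value of $\eta$ will always be determined by where the atom is stored, so an atom takes $O(d)$ bits.

### 5.2 Analysis

**Lemma 5.1** *Let $P_0=0,P_1,P_2,\dots$ be symmetric matrices with $\|P_i-P_{i-1}\|\le\eta$ and $\sum_i\|P_i-P_{i-1}\|_*\le V$. Let $\tilde P_i$ be symmetric with $\|\tilde P_i-P_i\|\le\eta$. Start with $Q=0$ and call $\mathsf{Chase}(\tilde P_i,Q,\eta)$ for $i=1,2,\dots$. Then $\|P_i-Q\|\le5\eta$ after call $i$, and at most $11V/\eta$ atoms are created in total.*

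*Proof.* We use the potential $\|P_i-Q\|_F^2$. In one iteration, the angle $\phi$ between $q$ and $v$ has $\sin\phi\le1/2$. Because $v$ is an eigenvector,
$$\operatorname{sign}(\lambda)\,q^T(\tilde P_i-Q)q\ge|\lambda|(\cos^2\phi-\sin^2\phi)\ge|\lambda|/2>2\eta.$$
So $\operatorname{sign}(\lambda)\,q^T(P_i-Q)q>\eta$, and the atom lowers the potential by more than $2\eta^2-\eta^2=\eta^2$. Each call therefore terminates, and then $\|P_i-Q\|\le5\eta$.

Moving the target by $\Gamma=P_{i+1}-P_i$ raises the potential by
$$2\operatorname{tr}\big((P_i-Q)\Gamma\big)+\|\Gamma\|_F^2\le11\eta\|\Gamma\|_*.$$
The potential starts at zero and is never negative, which gives the count. □

For symmetric $H,Z$ and $\alpha>0$, define $\mathsf{Digit}(H,Z,\alpha)$ as follows. Run the process of Lemma 5.1 with $\eta=\alpha/10$ on $P_i=\tilde P_i=\frac in(H-Z)$ for $i\le n$, where $n=1+\lfloor\|H-Z\|/\eta\rfloor$. The resulting list of atoms is a *digit*, which we identify with its sum. Lemma 5.1 and (3) give the following.

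**Lemma 5.2** *The digit $D=\mathsf{Digit}(H,Z,\alpha)$ has at most $110\|H-Z\|_*/\alpha$ atoms. If $H\succeq0$ has rank at most $r$, then $\|T_r(Z+D)-H\|\le\alpha$.*

## 6. THE DIGIT COUNTER

### 6.1 Pieces and Epochs

We measure the stream by an integer *clock*, which is separate from the timestamps. A row $a$ advances the clock by $n(a)=\lceil2\|a\|^2\rceil\le3\|a\|^2$. An *epoch of level $m$* is a clock interval $(s,s+2^m]$ with $2^m\mid s$.

Split the interval occupied by a row into maximal epochs, called *pieces*. A row has $O(\log2R)$ pieces. The piece $(t-n,t]$ of row $a$ carries the matrix
$$G_t=\frac n{n(a)}\,a^Ta,\qquad \operatorname{tr}G_t\le n/2.$$
The endpoints of pieces are *stops*. For stops $s\le t$, let $C(s,t]$ be the sum of $G_u$ over the stops $u\in(s,t]$. Let $\nu(t)$ be the exponent of the largest power of two dividing $t$.

If $t$ is a stop, then so is $s=2^m\lfloor t/2^m\rfloor$, for every $m$. Otherwise $s$ would be interior to a piece longer than $2^m$, and $t$ would be interior to the same piece.

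Let $J$ be the least integer greater than $\kappa$ with $2^J\ge3NR$. Then $J-\kappa=O(L)$. We store the clock modulo $2^J$.

### 6.2 Algorithm Description

**High Level Ideas.** For each level $m$ we want the covariance of the current epoch within $O(\theta_m)$. A separate sketch for level $m$ would be updated many times in an epoch, and coarse rounding errors would accumulate. We therefore write a single sketch as a sequence of digits, one per level, and rewrite the digit of level $m$ only at multiples of $2^m$. The digits of levels $m$ and above remember the value at the start of the epoch, and the whole sequence gives the present value. Their difference is the estimate we want.

A single FD sketch can fill up with old heavy directions and then discard new rows. To prevent this, a shrink by about $\theta_i$ *cuts* the sequence at level $i$. The old sketch is frozen at that precision, and the lower digits start a new sketch. The trace lost in the shrink pays for the coarser rounding.

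**Data Structures.** The levels below $\kappa$ form a *buffer* of matrices $U_0,\dots,U_{\kappa-1}$, initially zero. A nonzero $U_j$ is the output of the following procedure $\mathsf{Round}_j(H)$. Start with $Z=0$, and for $\alpha=1,\frac12,\frac14,\dots,\frac12\theta_j^2$ set
$$Z\leftarrow T_{2^j}\big(Z+\mathsf{Digit}(H,Z,\alpha)\big).$$
The output is the final $Z$. Only the digits are stored.

The levels $\kappa\le h<J$ form the *counter*. Each stores a digit $D_h$ and a bit saying whether $h$ is a *cut*. Level $\kappa$ is always a cut. Initially it is the only cut and all digits are empty. These data define, from the top down,
$$Z_J=0,\qquad X_h=T_{2k}(Z_{h+1}+D_h),\qquad Z_h=\begin{cases}0&\text{if $h$ is a cut,}\\X_h&\text{otherwise.}\end{cases}$$
These matrices are recomputed when needed. If $c$ is a cut, we call $X_c$ a *block*. For $\kappa<m\le J$, let $S_m$ be the sum of the blocks at levels below $m$. Let $\Psi_m$ be the total trace of those blocks, excluding the highest one.

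For $Y\succeq0$, the procedure $\mathsf{Fold}(Y,m)$ visits the cuts $c<m$ in increasing order and sets $Y\leftarrow\mathsf{FD}(Y)+X_c$ at each. Its output is positive semidefinite and has rank at most $3k$. Let $\delta$ be the sum of the amounts $\sigma$ used by its FD steps. By (2), the procedure removes trace at least $k\delta$. The highest block is added after the last FD step. Therefore
$$0\preceq Y+S_m-\mathsf{Fold}(Y,m)\preceq\delta I,\qquad k\delta\le\operatorname{tr}Y+\Psi_m.\tag{5}$$

**Update algorithm.**

**Algorithm 6.1** Update at stop $t$, with $j=\nu(t)$

1. **if** $j<\kappa$: set $U_j\leftarrow\mathsf{Round}_j(G_t+\sum_{h<j}U_h)$, set $U_h\leftarrow0$ for $h<j$, and **return**.
2. Form the *batch* $\bar G_t=G_t+\sum_{h<\kappa}U_h$, and set all $U_h\leftarrow0$.
3. **if** $j\ge J$: restore the initial state of the counter and **return**.
4. $H\leftarrow\mathsf{Fold}(\bar G_t,j+1)$.
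5. $\sigma\leftarrow\min\{\lambda_{k+1}(H),2\theta_j\}$ and $H'\leftarrow(H-\sigma I)_+$.
6. Let $i$ be the largest level in $(\kappa,j]$ with $\theta_i\le\sigma$, or $i=\kappa$ if there is none.
7. Make $i$ and $\kappa$ the only cuts among the levels up to $j$.
8. **for** $h=j$ down to $i$: $D_h\leftarrow\mathsf{Digit}(H',Z_{h+1},\theta_h/16)$.
9. Empty $D_h$ for all $h<i$.

We call an execution of lines 4–9 a *refresh*. It leaves $X_h=0$ for $h<i$ and changes nothing above level $j$. Lines 5 and 6 imply
$$\sigma\le2\theta_i,\qquad k\sigma\ge2^i\ \text{ if }i>\kappa,\qquad \operatorname{rank}H'\le k\ \text{ if }i<j.\tag{6}$$
For the last claim, $i<j$ gives $\sigma<\theta_{i+1}\le\theta_j$, so $\sigma=\lambda_{k+1}(H)$.

**Query algorithm.** The estimate for level $m$ is
$$Y_m=\sum_{h<m}U_h\quad(0\le m\le\kappa),\qquad Y_m=\mathsf{Fold}(0,m)-Z_m+\sum_{h<\kappa}U_h\quad(\kappa<m\le J).$$
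It has rank at most $6k$.

### 6.3 Analysis

Values "at" a stop are taken after its update.

**Theorem 6.1** *The buffer and the counter occupy $O(dkL)$ bits. At every stop $t$ and for every $0\le m\le J$, with $s=2^m\lfloor t/2^m\rfloor$,*
$$\|Y_m-C(s,t]\|\le14\theta_m.$$

Call a stop *major* if it is a multiple of $k$. For a major stop $t>0$, let $n_t\ge k$ be its distance from the previous major stop. Let $\bar C(s,t]$ be the sum of the batches formed in $(s,t]$.

**Lemma 6.1** *The rounding errors of line 1 at stops strictly inside an epoch of level $m$ have total norm at most $\theta_m/2$. Each batch $\bar G_t$ is positive semidefinite, with rank at most $k$ and trace at most $n_t$. The buffer occupies $O(dk)$ bits.*

*Proof.* The buffer follows the binary expansion of the clock. By induction, $U_h$ can be nonzero only if bit $h$ of the clock is one. It then equals the sum of the pieces in the corresponding epoch of level $h$, plus the rounding errors made in that epoch.

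The argument of $\mathsf{Round}_j$ has rank at most $1+\sum_{h<j}2^h=2^j$. By Lemma 5.2 the rounding error is at most $\theta_j^2/2$, and by (4) the trace grows by at most $2^j\theta_j^2/2$. At most $2^{m-j}$ stops with $\nu=j$ lie strictly inside an epoch of level $m$. Since $\sum_{j<\kappa}\theta_j<1$, their total error and total trace growth are at most
$$\sum_{j<\kappa}2^{m-j}\theta_j^2/2\le\theta_m/2\qquad\text{and}\qquad\sum_{j<\kappa}2^m\theta_j^2/2\le2^m/2 .$$
The pieces of the epoch have total trace at most $2^m/2$. Hence the argument of $\mathsf{Round}_j$ has trace at most $2^j$. A batch is either a single piece or covers one epoch of level $\kappa$, so the same estimates bound its rank and trace.

By Lemma 5.2, the first digit of $U_j$ has at most $110\cdot2^j$ atoms. For each later digit, $H-Z$ has rank at most $2^{j+1}$ and norm at most $2\alpha$, so the digit has at most $440\cdot2^j$ atoms. There are $2(\kappa-j)+2$ digits, and $\sum_{j<\kappa}2^j(\kappa-j+1)=O(k)$. □

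Call a refresh *valid* if $\operatorname{rank}H'\le2k$. After a valid refresh, Lemma 5.2 gives
$$\|X_h-H'\|\le\theta_h/16\qquad(i\le h\le j).\tag{7}$$
The next lemma is the central estimate. Its bounds do not depend on the number of levels below $m$.

**Lemma 6.2** *Let $\kappa<m\le J$, let $t$ be a major stop, and let $s=2^m\lfloor t/2^m\rfloor$. Suppose that all refreshes up to and including $t$ are valid. Then at $t$:*

*(a) $\Psi_m\le2^{m+1}$;*

*(b) $\|S_m-Z_m-\bar C(s,t]\|\le11\theta_m$;*

*(c) $S_m\preceq K+\bar C(s,t]+\frac9{32}\theta_mI$ for some $K\succeq0$ of rank at most $k$.*

*Proof.* **The state at $s$.** Suppose that the counter is in its initial state at $s$, or that the refresh at $s$ chose $i\ge m$. Then $S_m=Z_m=0$, and we put $K=0$.

Otherwise that refresh chose $i<m\le\nu(s)$, so $S_m=X_i$ and $Z_m=X_m$. We let $K$ be its matrix $H'$, which has rank at most $k$ by (6). In both cases, using (7),
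$$\Psi_m(s)=0,\qquad\|S_m(s)-K\|\le\theta_m/32,\qquad\|Z_m-K\|\le\theta_m/16.\tag{8}$$
Every major stop $u\in(s,t]$ has $\nu(u)<m$. So it performs a refresh, and $Z_m$ does not change. Write $i_u$ and $\sigma_u$ for the values chosen at $u$, and $\delta_u$ for the value of $\delta$ in its fold.

Call the refresh at $u$ *deep* if there is no cut strictly between $\nu(u)$ and $m$, and *shallow* otherwise.

**Deep refreshes.** A refresh at $u$ places a cut at $i_u<m$, and $2^{i_u}$ divides $u$. Any refresh at $u'\in(u,u+2^{i_u})$ has $\nu(u')<i_u$. It therefore keeps this cut and is shallow. The intervals $[u,u+2^{i_u})$ of the deep refreshes are thus disjoint subsets of $[s,s+2^m)$, and
$$\sum_{u\text{ deep}}2^{i_u}\le2^m.\tag{9}$$
The fold of a deep refresh covers all blocks below $m$, and afterwards $\Psi_m=0$. By (5), the change in $\Psi_m$ is at most $n_u-k\delta_u$.

**Shallow refreshes.** A shallow refresh leaves the highest block below $m$ untouched. All the blocks that it removes or creates are counted in $\Psi_m$. By (4) and (7),
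$$\operatorname{tr}X_{i_u}\le\operatorname{tr}H'+2k\theta_{i_u}/16=\operatorname{tr}H'+2^{i_u}/8.$$
By (2), the change in $\Psi_m$ is therefore at most
$$n_u-k\delta_u-k\sigma_u+2^{i_u}/8\ \le\ 2n_u-k\delta_u-\tfrac78\,2^{i_u}.$$
This inequality follows from (6) if $i_u>\kappa$, and from $n_u\ge k=2^{i_u}$ if $i_u=\kappa$.

**Summation.** We have $\Psi_m(s)=0$ and $\sum_un_u\le2^m$. Adding the changes gives
$$\Psi_m(t)+k\sum_u\delta_u+\tfrac78\sum_{u\text{ shallow}}2^{i_u}\le2^{m+1}.$$
This proves (a). Together with (9), it also gives
$$\sum_u\delta_u\le2\theta_m,\qquad\sum_u\theta_{i_u}\le\left(1+\tfrac{16}7\right)\theta_m\le4\theta_m.$$
By (2) and (5)–(7), the refresh at $u$ adds $\bar G_u-\Lambda_u+E_u$ to $S_m$, where $0\preceq\Lambda_u\preceq(\delta_u+2\theta_{i_u})I$ and $\|E_u\|\le\theta_{i_u}/16$. Hence
$$S_m(t)=S_m(s)+\bar C(s,t]-\Lambda+E,\qquad0\preceq\Lambda\preceq10\theta_mI,\quad\|E\|\le\theta_m/4.$$
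Combining this with (8) proves (b) and (c). □

**Lemma 6.3** *Every refresh is valid, and every digit $D_h$ has $O(k)$ atoms.*

*Proof.* We use induction over the refreshes. Consider the refresh at $t$, and put $j=\nu(t)$, $m=j+1$ and $s=t-2^j$. Then $s$ is a stop and a multiple of $2^m$. Apply Lemma 6.2(c) at the previous major stop, which lies in $[s,t)$. With (5), it gives
$$H\preceq K+\bar C(s,t]+\tfrac9{16}\theta_jI.$$
Here $\operatorname{rank}K\le k$ and $\operatorname{tr}\bar C(s,t]\le2^j$. By Weyl's inequalities,
$$\lambda_{2k+1}(H)\le\lambda_{k+1}(\bar C(s,t])+\tfrac9{16}\theta_j<2\theta_j.$$
Thus $\sigma\ge\lambda_{2k+1}(H)$, and the refresh is valid.

Lemma 6.2(b) now applies at $t$ itself, where $S_m=X_i$. With (7) it gives $\|H'-Z_{j+1}-\bar C(s,t]\|\le23\theta_j$. The matrix $H'-Z_{j+1}$ has rank at most $4k$, so by (4),
$$\|H'-Z_{j+1}\|_*\le2^j+4k\cdot23\theta_j=93k\theta_j.$$
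For $i\le h<j$ we have $Z_{h+1}=X_{h+1}$, and (7) gives $\|H'-Z_{h+1}\|_*\le4k\theta_{h+1}/16=k\theta_h/2$. In both cases Lemma 5.2 bounds the length of the digit by $O(k)$. □

*Proof of Theorem 6.1.* The size follows from Lemmas 6.1 and 6.3, since the counter has $O(L)$ levels. For $m\le\kappa$, the error is at most $\theta_m/2$ by Lemma 6.1.

For $m>\kappa$, let $t'=k\lfloor t/k\rfloor$ be the last major stop. The error has three parts.

- $\mathsf{Fold}(0,m)$ is within $2\theta_m$ of $S_m$, by (5) and Lemma 6.2(a).
- $S_m-Z_m$ is within $11\theta_m$ of $\bar C(s,t']$, by Lemma 6.2(b).
- $\bar C(s,t']+\sum_hU_h$ is within $\theta_m/2$ of $C(s,t]$, by Lemma 6.1.

Their sum is less than $14\theta_m$. □

## 7. THE DC-FD SKETCH

### 7.1 Algorithm Description

**High Level Ideas.** The counter estimates the covariance since the start of an epoch, but a window can begin anywhere. So each level also records how its estimate evolves, as a list of timestamped atoms. The lists never feed back into the counter, so their errors do not pass from one level to another.

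**Data Structures.** Besides the structures of Section 6, each level $0\le m\le J$ has a *log* with parameter $\eta_m=14\theta_m$. The log holds the *records* of at most two consecutive epochs of level $m$, and the timestamp of the latest piece in each. The newer epoch is *open*, and $Q_m$ denotes the sum of its records. The log also has a *horizon*, the timestamp of the latest piece that it no longer covers. Initially the horizon is expired.

A record carries the timestamp of the row that created it, and is either an atom or a *copy*. A copy is made for a piece of length $n>\eta_m$. Write $G_t=gg^T$ and round each entry of $g$ to the nearest multiple of $\eta_m/(3\sqrt{nd})$, obtaining $\hat g$. The copy is $\hat G_t=\hat g\hat g^T$. Since $\|g\|\le\sqrt n$ and $\|\hat g-g\|\le\eta_m/(6\sqrt n)$,
$$\|\hat G_t-G_t\|\le\eta_m.\tag{10}$$
The underlying integer vector has norm at most $4\sqrt d\,n/\eta_m$. So the copy, including the exponent of the power of two $n/\theta_m$, takes $O(d\log(2n/\theta_m))$ bits.

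All timestamps are stored as ages, capped at $\Delta$.

**Update algorithm.** The pieces of a new row are processed in order.

**Algorithm 7.1** Update for the piece $(t-n,t]$

1. **for** $m=0,\dots,J$ **do**
2. &emsp;**if** $n>2^m$: empty log $m$, set its horizon to the current timestamp, and go to the next $m$.
3. &emsp;**if** $2^m\mid t-n$: open a new epoch. If the log now has three epochs, discard the oldest and move the horizon to its last piece.
4. &emsp;**if** $n>\eta_m$: append the copy $\hat G_t$ to the open epoch.
5. &emsp;Run $\mathsf{Chase}(Y_m+G_t,Q_m,\eta_m)$, appending its atoms to the open epoch.
6. Run Algorithm 6.1 at $t$.

In line 5, $Y_m$ is the estimate at the stop $t-n$.

**Query algorithm.** Choose the least $m$ whose horizon is expired. Let $Q$ be the sum of the unexpired records of log $m$. With $\ell=\lceil2/\varepsilon\rceil$, return $B\in\mathbb R^{\ell\times d}$ such that $B^TB=T_\ell(Q)$.

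### 7.2 Analysis

**Lemma 7.1** *Suppose that the open epoch of log $m$ starts at $s$. After its piece ending at $t$ is processed, $\|Q_m-C(s,t]\|\le5\eta_m$. An epoch receives $O(\min\{k,2^m\})$ records.*

*Proof.* Subtract the copies made so far in the epoch from both $Y_m+G_t$ and $Q_m$. This does not change the execution of $\mathsf{Chase}$. We obtain the process of Lemma 5.1, whose target is $C(s,t]$ minus those copies. By Theorem 6.1, the estimate of the target has error at most $\eta_m$.

A piece of length $n\le\eta_m$ moves the target by $G_t$. A longer piece moves it by $G_t-\hat G_t$, which has rank at most two and satisfies (10). In both cases the step has spectral norm at most $\eta_m$ and nuclear norm at most $2\min\{n,\eta_m\}$.

Lemma 5.1 gives the error bound. It also bounds the number of atoms by $22\sum\min\{n/\eta_m,1\}$, where the sum is over the pieces of the epoch. This sum is at most $\min\{k,2^m\}$, and it bounds the number of copies as well. □

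*Proof of Theorem 1.1.* **Error.** If the window is empty, all records and horizons are expired and $B=0$. Otherwise its rows occupy a clock interval $(t_0,t]$ of length $F\le3\|A\|_F^2\le2^J$, and $C(t_0,t]=A^TA$.

Consider a level with $2^m\ge F$. No piece of the window is longer than $2^m$, and every epoch discarded in line 3 ended before $t-2^m$. So the horizon of this level is expired. The query therefore finds a level $m$ with $2^m<2F$.

Since the horizon of the chosen level is expired, its log covers every piece of the window. If $t_0$ precedes the start of the open epoch, then $Q$ equals the final sum of the older epoch, minus its partial sum at $t_0$, plus the present sum of the open epoch. Otherwise $Q$ is the difference of two partial sums of the open epoch. In both cases Lemma 7.1 gives
$$\|Q-A^TA\|\le15\eta_m=210\cdot2^m/k\le1260\|A\|_F^2/k\le\tfrac\varepsilon4\|A\|_F^2.$$
Also $\lambda_{\ell+1}(A^TA)\le\frac\varepsilon2\|A\|_F^2$, so (3) yields (1).

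**Size.** The buffer, the counter and the clock take $O(dkL)$ bits. A sorted list of at most $c$ ages in $[0,\Delta]$ takes $O(c\log(2+\Delta/c))$ bits if we code the gaps.

For $m\ge\kappa$, a copy takes $O(dn/\theta_m)$ bits, so the copies of an epoch take $O(dk)$ bits. By Lemma 7.1, the whole log takes $O(k(d+\tau))$ bits. There are $O(L)$ such logs.

For $m<\kappa$, we have $\log(2n/\theta_m)\le n(\kappa-m+1)$. The log has $O(2^m)$ records, and $\log(2+\Delta/2^m)\le\tau+\kappa-m$. So it takes $O(2^m(\kappa-m+1)(d+\tau))$ bits. The sum of these bounds over $m<\kappa$ is $O(k(d+\tau))$.

The total is $O(k(d+\tau)L)=O(\varepsilon^{-1}(d+\tau)L)$ bits.

**Working memory and time.** Every matrix that is formed has rank $O(k)$ and is held in factored form. Only a constant number are needed at once, because any $X_h$ or $U_h$ can be decoded again from its digits. This takes $O(dk)$ real registers. A row has $O(\log2R)$ pieces. By the bounds above on the digits and records, a piece or a query needs $\mathrm{poly}(k,J)$ operations on such matrices, each of cost $O(dk^2)$. □

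**Remark.** The error analysis uses only that the window consists of the rows after some timestamp and has at most $N$ rows. The same sketch therefore answers queries for any window length up to $\Delta$, chosen at query time.

## 8. CONCLUSION

In the range of Theorem 4.1, matrix sketching over time-based windows takes $\Theta(\varepsilon^{-1}(d+\log\varepsilon\Delta)\log\varepsilon NR)$ bits, with or without randomization. For $d\ge\log\varepsilon\Delta$, a sliding window needs only as many words as FD, up to a constant factor. We have not determined the optimal number of bits for sequence-based windows with small $R$. It would also be useful to combine our size bound with the update time of AeroSketch.

## APPENDIX

## A. PROOF OF THEOREM 4.1

**The stream.** Put
$$g=\lfloor1/(64\varepsilon)\rfloor,\qquad L_0=\lfloor\log\varepsilon NR\rfloor,\qquad p=d-1,\qquad b=\lfloor\log(\Delta/(gL_0))\rfloor.$$
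The hypotheses give $b\ge5+\frac12\log\varepsilon\Delta=\Omega(\tau)$.

The stream has $gL_0$ *items*. The first $g$ have weight $2^{L_0-1}$, the next $g$ have weight $2^{L_0-2}$, and so on down to weight $1$. Let $w_i$ be the weight of item $i$. Choose $z_i\in\{\pm1\}^p$ and $o_i\in\{0,\dots,2^b-1\}$ uniformly and independently, and let $x_i$ be the unit row vector $(1,z_i/\sqrt p)/\sqrt2$.

Item $i$ consists of $c_i=\lceil w_i/R\rceil$ rows equal to $\sqrt{w_i/c_i}\,x_i$, all with timestamp $(i-1)2^b+o_i$. Their squared norms lie in $[1,R]$. The total number of rows is at most $gL_0+g2^{L_0}/R\le N$, and all timestamps lie in $[0,\Delta-1]$.

**Decoding.** Let $M$ be the state of the sketch at time $\Delta-1$. If $y$ further time units pass without rows, the window consists of the rows with timestamp at least $y$. Let $W_y$ be the matrix $B^TB$ then returned. It can be computed from $M$ and the random bits of the sketch.

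Fix $i$ and let $(i-1)2^b\le y\le i2^b$. The window has squared Frobenius norm at most $2gw_i$, so the error allowed by (1) is at most $w_i/32$. Consider
$$E_y=(W_y-W_{i2^b})/w_i.$$
With probability at least $4/5$, this matrix is within $1/16$ of $x_i^Tx_i$ if item $i$ has timestamp at least $y$, and within $1/16$ of zero otherwise.

For $y=(i-1)2^b$, the last $p$ entries of the first row of $E_y$ are then within Euclidean distance $1/16$ of $z_i/(2\sqrt p)$. At most $p/64$ of their signs are wrong. So the bits of $z_i$ are predicted with average error probability at most $\frac15+\frac1{64}<\frac14$.

Given the higher bits of $o_i$, its next bit is determined by comparing the timestamp with a single value $y$. The $(1,1)$ entry of $E_y$ decides this comparison, since it is near $1/2$ in one case and near $0$ in the other. The value $y$ depends only on the input, so the error probability is at most $1/5$.

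**Counting information.** The input has $gL_0(p+b)$ uniform bits. Each can be predicted from $M$, the random bits of the sketch and the preceding input bits, with average error probability at most $1/4$. Let $h_2$ be the binary entropy function. By the chain rule, Fano's inequality and the concavity of $h_2$, the entropy of $M$ is at least
$$(1-h_2(1/4))\,gL_0(p+b)=\Omega\big(\varepsilon^{-1}(d+\tau)L\big).\qquad\square$$
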